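# When Does a Robust Adaptive Filter Forget an Impulse? Sharp Limits for the Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust adaptive filter limits the immediate effect of an impulse on its weights. We ask whether this effect ever disappears, that is, whether two copies of the filter merge once they receive the same data. They need not: a stable filter with a convex cost and arbitrarily small steady-state error can be chaotic. We locate the transition for the least logarithmic absolute difference (LLAD) algorithm and related costs, with white Gaussian regressors and impulsive noise that need not have any moments. Near the sign algorithm, the outcome depends on whether the curvature of the cost decays faster than an explicit critical power. For one tap, the logarithmic cost is exactly critical and still forgets. For every filter length, we give bounded-influence costs that forget however steep the error nonlinearity is. For long filters, we find the exact critical step size of the LLAD algorithm, which lies between one and three times that of the Huber filter. We also find the distance at which two copies settle beyond this step size.

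## I. Introduction

Adaptive filters for impulsive environments usually pass the error through a bounded nonlinearity. Examples are the sign algorithm (SA), the Huber filter [2], and the LLAD algorithm of Sayin, Vanli and Kozat [1]. The LLAD cost, known in robust statistics as Fair's loss [3], subtracts a logarithm from the absolute error. In all three filters one impulse moves the weights by a bounded amount. Whether the displacement later dies out is a separate question. Mean-square analysis [1], [4] follows a single trajectory and does not answer it.

Three features of [1] lead to this question. First, its small-error approximation of the steady-state excess error,

$$\zeta_{\rm LLAD}=\frac{\mu\alpha\,{\rm Tr}(R)\,\sigma_n^2}{2-\mu\alpha\,{\rm Tr}(R)},\tag{1}$$

has a pole, although the algorithm is stable at every step size. Does anything happen there? Second, [1] suggests that a smooth cost may avoid anomalies caused by the breaking point of the Huber cost, but exhibits no such anomaly. Third, the logarithm is chosen for tractability, and the arctangent is offered as an alternative. Does the choice matter?

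The closest results concern two runs of stochastic gradient descent on common data. For convex losses, an update is nonexpansive if the step size times the smoothness constant is at most two [5]. Without smoothness, worst-case losses separate the runs [6]. Geometric forgetting is proved in [7] and, most recently and with momentum, in [8]. These are sufficient conditions for strongly convex mean costs, and they force the step size to shrink as the nonlinearity steepens. Lyapunov exponents have been used for least squares [9] and to characterize stability at interpolating minima [10], where the linearization does not depend on a fluctuating state. Chaos has been proved or observed for multiscale objectives and neural networks [11], [12]. We know of no earlier sharp forgetting threshold for a robust filter.

Our contributions are as follows. 1) We derive a critical decay exponent for the curvature of the cost, valid for every filter length and step size as the cost approaches the absolute error. 2) We show that for one tap the logarithm is the last member of a power family that forgets, whereas the arctangent and Huber costs become chaotic. 3) For every length, we give costs that forget on a step-size interval independent of the smoothness constant. 4) For long filters, we find the exact threshold and the long-run distance between the copies.

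Several of the tools have precedents. Lemma 2 adapts arguments from random dynamical systems [13]–[15]. The reduction of a long filter to a few inner products follows online learning theory [16]. The correlation equation (14) has the same form as those for random neural networks [17], [18].

Section II defines forgetting, and Section III lists the algorithms. Section IV contains the analysis. Section V compares the LLAD and Huber filters, Section VI evaluates the threshold, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $Z$ is a standard normal variable independent of the noise. The positive constants $c,C$ may change from line to line. $\Delta$ denotes a one-step increment, whose expectation is conditional on the current state.

## II. Cost Functions With Diminishing Return

We observe $d_t=w_o^Tx_t+n_t$ with $w_o\in\mathbb R^p$, and set $e_t=d_t-w_t^Tx_t$. As in [1], we subtract a concave function $D$ from the absolute error:

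$$J(e)=|e|-\alpha^{-1}D(\alpha|e|),\qquad \alpha>0.\tag{2}$$

The stochastic gradient update is

$$w_{t+1}=w_t+\mu x_tg(e_t),\qquad g(e)=\psi(\alpha e),\tag{3}$$

where $\psi(z)={\rm sign}(z)(1-D'(|z|))$. We call $k=\psi'$ the *curvature* and $\kappa=\mu\alpha$ the *gain*.

Let $w_t$ and $w_t'$ solve (3) with the same data and different initial weights.

**Definition:** The filter *forgets* if, for every initial pair, $\|w_t-w_t'\|\to0$ exponentially fast almost surely (a.s.). It is *chaotic* if there is an $\varepsilon>0$ such that, for every pair of distinct initial weights, $\limsup_t\|w_t-w_t'\|>\varepsilon$ a.s.

**Remark 2.1:** Altering one noise sample, so that the update changes, produces such a pair. A filter that forgets erases any finite number of impulses. A chaotic filter amplifies even an arbitrarily small alteration to a fixed size, infinitely often.

## III. The Algorithms

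### A. The LLAD Algorithm and the Power Family

For $\beta<1$, let $D(z)=((1+z)^\beta-1)/\beta$, the Box–Cox transform of $1+z$. Then

$$g(e)={\rm sign}(e)\left(1-(1+\alpha|e|)^{\beta-1}\right),\qquad k(z)=(1-\beta)(1+|z|)^{-a},$$

with *decay exponent* $a=2-\beta$. The case $\beta=0$ means $D(z)=\ln(1+z)$. This is the LLAD algorithm, and it has $a=2$.

### B. The Arctangent and Huber Algorithms

The choice $D=\arctan$ from [1, Remark 2.4] gives $k(z)=2|z|/(1+z^2)^2$, with decay exponent $a=3$. The Huber filter has $k(z)=\mathbf 1\{|z|<1\}$.

All these costs are convex and satisfy $|g|\le1$. They all tend to the SA as $\alpha\to\infty$.

## IV. Forgetting Analysis

We use two assumptions throughout.

*Assumption 1:* The regressors $x_t$ are independent $N(0,I_p)$ vectors.

*Assumption 2:* The noise is i.i.d. and independent of the regressors. It is conditionally $N(0,\sigma^2)$ given a random scale $\sigma\ge\sigma_0>0$.

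Assumption 2 covers Gaussian noise, the Bernoulli–Gaussian model of [1], and Gaussian plus symmetric stable noise. The noise density $f$ is positive, even and decreasing on $[0,\infty)$, and $f,f',f''$ are bounded.

Write the two deviations $w_o-w_t$ and $w_o-w_t'$ as $u\pm\rho v/2$, with $\|v\|=1$ and $\rho\ge0$. Let $y=x^Tv$, so that the errors are $e^\pm=x^Tu+n\pm\rho y/2$. Let $\bar g$ be the mean of $g(e^+)$ and $g(e^-)$. Let $S$ be the slope of the chord of $g$ between $e^-$ and $e^+$, with $S=g'(e^+)$ if they coincide. One step is

$$u\leftarrow u-\mu\bar gx,\quad v\leftarrow\frac{v-\mu Syx}{N},\quad\rho\leftarrow N\rho,\qquad N=\|v-\mu Syx\|.\tag{4}$$

We call (4) the *pair chain*. At $\rho=0$ it describes one filter together with an infinitesimal perturbation.

If $\phi\in[0,\pi/2]$ is the angle between the lines spanned by $x$ and $v$, then

$$\ln N=L(\mu S\|x\|^2,\phi),\qquad L(s,\phi)=\tfrac12\ln\left(1-s(2-s)\cos^2\phi\right).\tag{5}$$

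The angle $\phi$ is independent of $\|x\|$. It is zero for $p=1$, and otherwise has density proportional to $\sin^{p-2}\phi$. Put

$$\ell(u,v,\rho)=E[\ln N],\qquad A(\zeta)=E\left[\sqrt\zeta Z\,g(\sqrt\zeta Z+n)\right].$$

**Lemma 1:** *(a) For each of our algorithms and for the SA, the deviation of one filter has a unique stationary law $\Pi$. This law is rotation invariant, the law of large numbers holds from every initial point, and*

$$\int A(\|u\|^2)\,d\Pi\le\mu p/2.\tag{6}$$

*For fixed $p$, the laws $\Pi$ are tight over $\alpha\ge1$ and bounded $\mu$. They concentrate at $0$ as $\mu\to0$, uniformly in $\alpha\ge1$.*

*(b) The pair chain is Feller, $E[(\ln N)^2]$ is bounded over all states, and $\ell$ is continuous.*

*(c) For $s\ge0$ and $j=1,2$, with $C$ depending only on $p$,*

$$E\left[(1+\|x\|)\,|L(s\|x\|^2,\phi)|^j\right]\le C\ln^j(1+s).\tag{7}$$

A *tangent law* is a stationary law $\nu$ of the pair chain carried by $\{\rho=0\}$. Its Lyapunov exponent is $\lambda(\nu)=\int\ell\,d\nu$.

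**Lemma 2:** *If $\lambda(\nu)<0$ for every tangent law, the filter forgets. If $\lambda(\nu)>0$ for every tangent law, it is chaotic.*

The proofs are in Appendices A and B. It remains to find the sign of $\lambda$. Integrating over the noise gives

$$\alpha\,\ell(u,v,0)=E\int_{\mathbb R}f(z/\alpha-x^Tu)\,L(\kappa\|x\|^2k(z),\phi)\,dz.\tag{8}$$

Samples with $\kappa\|x\|^2k(z)>2$ expand a perturbation, while samples in the tail of $k$ contract it.

### A. The Critical Decay Exponent

For $0\le b\le1$, define

$$H_p(b)=E\left[\cos^b\phi\,\cos\big(b(\pi-\phi)\big)\right].$$

**Lemma 3:** *For $a>1$, $b=1/a$ and $s>0$,*

$$\int_0^\infty L(sz^{-a},\phi)\,dz=\frac{\pi s^b}{\sin\pi b}\cos^b\phi\,\cos\big(b(\pi-\phi)\big).\tag{9}$$

*The function $H_p$ has exactly one zero $b_p\in(0,1)$. It is positive before this zero and negative after it. Moreover, $b_1=1/2$, and $b_p>1/2$ for $p\ge2$.*

*Proof:* We have $L(t,\phi)={\rm Re}\ln(1+t\theta)$ with $\theta=e^{i(\pi-\phi)}\cos\phi$. For positive $\theta$, integration by parts and Euler's beta integral give

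$$\int_0^\infty\ln(1+\theta z^{-a})\,dz=\frac{\pi\theta^b}{\sin\pi b}.$$

This identity continues analytically to $|\arg\theta|<\pi$, which proves (9) for $\phi>0$. The case $\phi=0$ follows by dominated convergence, since $|L(t,\phi)|\le|\ln|1-t||$.

The function $\bar L(s)=E[L(s,\phi)]$ is negative on $(0,2)$ and positive on $(2,\infty)$. By (9), $H_p(b)$ has the sign of $\int_0^\infty\bar L(s)(s/2)^{-b}\,ds/s$, which is strictly decreasing in $b$. Also $H_p(0)=1$ and $H_p(1)=-1/p$. Finally, $H_1(b)=\cos\pi b$, and $H_p(1/2)=E[\cos^{1/2}\phi\,\sin(\phi/2)]>0$ for $p\ge2$. $\square$

Set $a_p=1/b_p$ and $\beta_p=2-a_p$. Thus $\beta_1=0$, which is the logarithm.

**Theorem 1:** *Fix any $p\ge1$ and $\mu>0$. For each cost, the following holds for all sufficiently large $\alpha$.*

*i) A power or arctangent filter forgets if $a<a_p$ and is chaotic if $a>a_p$.*

*ii) The Huber filter is chaotic.*

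*iii) In the critical case $p=1$, $a=2$, the LLAD filter forgets.*

*Proof:* i) Write $b=1/a$ and $k(z)\sim c_0|z|^{-a}$, and replace $z$ by $\kappa^bz$ in (8). As $\alpha\to\infty$, we have $\kappa^b/\alpha\to0$. Also $\kappa k(\kappa^bz)$ tends to $c_0|z|^{-a}$ and is at most $C|z|^{-a}$.

For each $z\ne0$, the factor $L$ converges a.s., and it converges in $L^1$ by (7) with $j=2$. The case $j=1$ supplies a majorant integrable in $z$. Hence, by (9), uniformly in $(u,v)$,

$$\alpha\kappa^{-b}\ell(u,v,0)\to\ell_\infty(u,v)=\frac{2\pi c_0^b}{\sin\pi b}\,E\left[f(x^Tu)\|x\|^{2b}\cos^b\phi\,\cos\big(b(\pi-\phi)\big)\right].$$

The limit is bounded and continuous.

Take any tangent laws along a sequence $\alpha\to\infty$. By tightness, a subsequence converges to a law $\nu$. For each $\delta>0$, we have $g(e)\to{\rm sign}(e)$ and $g'(e)\to0$ uniformly on $|e|\ge\delta$, while $\Pr(|e|<\delta)\le2f(0)\delta$ in every state. The transition operators therefore converge uniformly on each bounded Lipschitz function.

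The limiting chain, in which $u$ follows the SA and $v$ stays fixed, is Feller. So $\nu$ is stationary for it. By uniqueness in Lemma 1(a), $u$ is independent of $v$ under $\nu$ and has a rotation invariant law. The average of $f(x^Tu)$ over $u$ is then a positive function of $\|x\|$ alone. Thus $\int\ell_\infty\,d\nu$ is a positive multiple of $H_p(b)$, and Lemmas 2 and 3 apply.

ii) The ratio $L(\kappa\|x\|^2,\phi)/\ln\kappa$ tends to $1$ a.s., and in $L^1$ by (7). Hence $\alpha\ell/\ln\kappa\to2E[f(x^Tu)]>0$ uniformly. Tightness and Lemma 2 give the claim.

iii) For $p=1$ and $a=2$, the integral (9) vanishes. Therefore

$$\int_0^\infty\ln\left|1-\frac{r^2}{(1+z)^2}\right|dz=-\int_0^1\ln\left|1-\frac{r^2}{z^2}\right|dz=-\Omega(r),$$

where $\Omega(r)=(1+r)\ln(1+r)+(1-r)\ln|1-r|$. Since $\Omega'(r)=\ln\frac{1+r}{|1-r|}$, the function $\Omega$ increases from $0$ to $\infty$.

In (8) we may replace $f(z/\alpha-xu)$ by its even part in $z$. This differs from $f(xu)$ by at most $C\min(1,z^2/\alpha^2)$. By (7), the difference contributes at most

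$$C\int_{\mathbb R}\min(1,z^2/\alpha^2)\,\kappa z^{-2}\,dz=4C\mu.$$

So $\alpha\ell\le-2E[f(xu)\,\Omega(\sqrt\kappa|x|)]+C\mu$. Restricting the expectation to $1\le|x|\le2$ and using tightness, we obtain

$$\alpha\lambda(\nu)\le-c\,\Omega(\sqrt\kappa)+C\mu,\tag{10}$$

with constants uniform over $\alpha\ge1$ and bounded $\mu$. The right side is negative for large $\alpha$. $\square$

**Remark 4.1:** As $p\to\infty$,

$$1-\beta_p\sim\sqrt{2/(\pi p)}.$$

Indeed, with $\chi=\pi/2-\phi$, the equation $H_p(b)=0$ reads

$$\cot(\pi b/2)=\frac{E[\sin^b\chi\,\sin b\chi]}{E[\sin^b\chi\,\cos b\chi]}.$$

Here $\sqrt p\,\chi\to|Z|$ in law, with all moments. The right side is $O(p^{-1/2})$ uniformly in $b\in[1/2,1]$, so $b_p\to1$. At $b=b_p$, the two sides are then asymptotic to $\pi(1-b_p)/2$ and $\sqrt{\pi/(2p)}$.

### B. Small Step Sizes

**Lemma 4:** *A power or Huber filter forgets whenever $\kappa k(0)(p+2)<2$.*

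*Proof:* Put $r=\|x\|$. From $\ln(1+t)\le t$ and $k\le k(0)$,

$$2\ell(u,v,0)\le\kappa\,E\left[r^2k(\alpha e)\big(\kappa k(0)r^2-2\big)\cos^2\phi\right].$$

Fix the direction of $x$. The noise average $\bar k(r)$ of $k(\alpha e)$ is positive. It is nonincreasing in $r$, because a convolution of even unimodal functions is unimodal. Chebyshev's association inequality with weight $r^2$ gives $E[r^4\bar k]\le(p+2)E[r^2\bar k]$. Hence $\ell(u,v,0)<0$ everywhere. $\square$

Let $\lambda_{\rm LMS}(s)=E[L(s\|x\|^2,\phi)]$. This is the Lyapunov exponent of the least mean square (LMS) algorithm with step size $s$ [9]. Define

$$\Lambda(\kappa)=\int_0^\infty\lambda_{\rm LMS}(\kappa k(z))\,dz.\tag{11}$$

This function does not involve the noise.

**Theorem 2:** *i) For a power filter with $\beta>\beta_p$, and for the one-tap LLAD filter, there is a $\mu_0>0$ such that the filter forgets for all $\mu\le\mu_0$ and all $\alpha>0$.*

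*ii) For a power filter with $\beta<\beta_p$, and for the Huber filter, $\Lambda$ has exactly one positive zero $\kappa_p$. Fix $\kappa=\mu\alpha$. For all sufficiently small $\mu$, the filter forgets if $\kappa<\kappa_p$ and is chaotic if $\kappa>\kappa_p$.*

*Proof:* We have $k(z)\le C|z|^{-a}$, taking $a=2$ for the Huber filter. Let $b=1/a$ and $\eta=\min(1,(a-1)/2)$. Then

$$|f(z/\alpha-x^Tu)-f(0)|\le C|z/\alpha|^\eta+C(1+\|x\|)\min(1,\|u\|).$$

Inserting this in (8) and using (7) yields

$$\kappa^{-b}\,|\alpha\lambda(\nu)-2f(0)\Lambda(\kappa)|\le C(\mu\kappa^{b-1})^\eta+C\int\min(1,\|u\|)\,d\Pi.\tag{12}$$

For any $\kappa_0>0$, Lemma 1(a) shows that the right side tends to zero as $\mu\to0$, uniformly in $\kappa\ge\kappa_0$.

For a power filter, a change of variables gives

$$\Lambda(\kappa)=E\left[M(\kappa k(0)\|x\|^2)\right],\qquad M(t)=b\,t^b\int_0^t\bar L(s)s^{-b-1}\,ds.$$

The last integral decreases until $t=2$. It then increases to a limit with the sign of $H_p(b)$.

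i) Take $\kappa_0=1/(k(0)(p+2))$. Lemma 4 covers $\kappa\le\kappa_0$. If $\beta>\beta_p$, then $t^{-b}M(t)$ is negative and has a negative limit. So $\Lambda(\kappa)\le-c\kappa^b$ for $\kappa\ge\kappa_0$, and (12) applies. For the one-tap LLAD filter, use (10) and $\Omega(\sqrt\kappa)\ge\Omega(\sqrt{\kappa_0})$ instead.

ii) Now $M$ changes sign exactly once, from negative to positive, at some $t_0$. The same holds for the Huber filter, where $M=\bar L$. By the form of the chi-square density, $\Lambda(\kappa)$ has the sign of

$$\int_0^\infty M(t)\,t^{p/2-1}\exp\left(-\frac{t-t_0}{2\kappa k(0)}\right)dt.$$

This expression increases strictly from $-\infty$ to $+\infty$ with $\kappa$. The claim follows from (12) and Lemma 2. $\square$

**Remark 4.2:** In part i), the step size times the maximal curvature of the cost is unbounded, so individual updates can be arbitrarily expansive. By Theorem 1, the statement fails for every $\beta<\beta_p$. Part ii) gives chaos while $\Pi$ concentrates at zero deviation.

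### C. Long Filters

We now fix $\alpha$ and $\gamma=p\mu g'(0)$, and let $p$ grow. For the LLAD algorithm, $\gamma=\mu\alpha{\rm Tr}(R)$, so the pole in (1) is at $\gamma=2$. With $e=\sqrt\zeta Z+n$, define

$$h_G(\zeta)=E[g'(e)],\qquad h_U(\zeta)=E[g(e)^2],\qquad h_S(\zeta)=E[g'(e)^2].$$

For Gaussian noise, the first two are the functions used in [1]. Forgetting also involves the third.

**Lemma 5:** *For a power filter, $\zeta h_G/h_U$ and $\zeta h_S/h_U$ have positive derivatives on $(0,\infty)$ and increase from $0$ to $\infty$.*

The proof is in Appendix C. We may therefore define $\zeta_*$, $\zeta_c$ and $\gamma_c$ by

$$\zeta_*=\frac{p\mu}{2}\frac{h_U(\zeta_*)}{h_G(\zeta_*)},\qquad\zeta_c=\frac{h_U(\zeta_c)}{h_S(\zeta_c)},\qquad\gamma_c=2g'(0)\frac{h_G(\zeta_c)}{h_S(\zeta_c)}.\tag{13}$$

By Lemma 5, the quantities $\gamma-\gamma_c$, $\zeta_*-\zeta_c$ and $\zeta_*h_S(\zeta_*)-h_U(\zeta_*)$ have the same sign.

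**Theorem 3:** *Consider a power filter with fixed $\alpha$ and $\gamma$.*

*i) The steady-state mean square deviation tends to $\zeta_*$ as $p\to\infty$.*

*ii) For all sufficiently large $p$, the filter forgets if $\gamma<\gamma_c$ and is chaotic if $\gamma>\gamma_c$.*

*iii) Let $\gamma>\gamma_c$, and let $Z,Z_r$ be jointly standard normal with correlation $r$, independent of $n$. The equation*

$$r=P(r),\qquad P(r)=\frac{E\left[g(\sqrt{\zeta_*}Z+n)\,g(\sqrt{\zeta_*}Z_r+n)\right]}{h_U(\zeta_*)},\tag{14}$$

*has exactly one root $r_*$ in $(0,1)$. Put $q_*=2\zeta_*(1-r_*)$. For each $\varepsilon>0$, all sufficiently large $p$, and all $w_0\ne w_0'$, a.s.*

$$\limsup_{T\to\infty}\frac1T\,\#\left\{t<T:\ \big|\|w_t-w_t'\|^2-q_*\big|\ge\varepsilon\right\}\le\varepsilon.$$

In particular, the lasting effect of an impulse does not depend on its size.

*Proof:* The function $G=p\mu g$ does not depend on $p$, and neither do the constants below.

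*Step 1: One filter.* Let $\zeta$ be its squared deviation, and let

$$F(\zeta)=E[G(e)^2-2\sqrt\zeta Z\,G(e)]=E[G^2]-2\zeta E[G'].$$

Expanding the square in (3) gives

$$pE[\Delta\zeta]=F(\zeta)+O(1/p),\qquad p^2E[(\Delta\zeta)^2]\le C(1+\zeta).$$

Since $F(\zeta)\le C-c\sqrt\zeta$, we get $pE[\Delta(\zeta^2)]\le C-c\zeta^{3/2}$. The comparison theorem quoted in Appendix A then gives $\int\zeta^{3/2}d\Pi\le C$.

Stationarity, applied to a primitive of any smooth compactly supported function $\vartheta$, gives $\int\vartheta F\,d\Pi=O(1/p)$. Every limit law of $\zeta$ is thus carried by the zeros of $F$. By Lemma 5, the only zero is $\zeta_*$, and $F'(\zeta_*)<0$. With the moment bound, this proves i).

*Step 2: A corrected distance.* The growth of $\rho$ depends on the overlap $\omega=u^Tv$. Put $z=x^Tu$, $\hat S=p\mu S$ and $\hat G=p\mu\bar g$. The last two are bounded. By (4), with $\omega_+$ the next overlap,

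$$N^2-1=\frac{y^2\hat S}{p}\left(\hat S\frac{\|x\|^2}{p}-2\right),\qquad N\omega_+-\omega=\frac yp\left(\hat S\hat G\frac{\|x\|^2}{p}-\hat Sz-\hat G\right).$$

Let $K>-1/\zeta_*$ be a constant, chosen in Step 3. Take a smooth positive even function $\Theta$ that equals $1+K\omega^2$ for $\omega^2\le\zeta_*$ and is constant for large $|\omega|$. Set

$$W=\ln\rho^2+\ln\Theta(\omega).$$

Its increment $\Delta W=2\ln N+\Delta\ln\Theta(\omega)$ is also defined at $\rho=0$.

In each fixed $L^m$ norm and for large $p$, we have $N^2-1=O(1/p)$ and $N\omega_+-\omega=O((1+\|u\|)/p)$. Also $\|x\|^2/p=1+O(p^{-1/2})$ and $1/N\le1/\sin\phi=O(1)$. Taylor's formula therefore gives

$$p^2E[(\Delta W)^2]\le C(1+\|u\|^2),\qquad|pE[\Delta W]-Q|\le Cp^{-1/2}(1+\|u\|^2),\tag{15}$$

where

$$Q=d_0+\frac{\Theta'(\omega)}{\Theta(\omega)}\left(d_1-\frac{\omega d_0}{2}\right),$$

$$d_0=E[y^2\hat S(\hat S-2)],\qquad d_1=E[y(\hat S\hat G-\hat Sz-\hat G)].$$

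The pair $(y,z)$ is Gaussian, with variances $1$ and $\|u\|^2$ and covariance $\omega$. Hence $Q$ is a continuous function of $\xi=(\|u\|^2,\omega,\rho)$ that does not depend on $p$, and $|Q|\le C(1+\|u\|)$.

Both copies have squared deviation $\zeta_*$ exactly on the compact set

$$\Sigma=\{\xi:\ \rho\omega=0,\ \ \|u\|^2+\rho^2/4=\zeta_*\}.$$

*Step 3: The sign of $Q$ on $\Sigma$ at $\rho=0$.* All functions are now evaluated at $\zeta_*$. Let

$$\Gamma_0=E[G'(G'-2)],\qquad\Gamma_1=E[Z^2G'(G'-2)].$$

By (13), $\Gamma_0=(p\mu)^2(h_S-h_U/\zeta_*)$, which has the sign of $\gamma-\gamma_c$. Differentiation gives

$$F'=E\left[(GG'-G)Z/\sqrt{\zeta_*}-Z^2G'\right].$$

Regressing $y$ on $z=\sqrt{\zeta_*}Z$ and writing $\tau=\omega^2/\zeta_*\in[0,1]$, we get $d_0=(1-\tau)\Gamma_0+\tau\Gamma_1$ and $d_1=\omega F'$. Thus

$$Q=\frac{(1-\tau)\Gamma_0+\tau\,(\Gamma_1+2K\zeta_*F')}{1+K\omega^2}.$$

Since $F'<0$, the quantity $\Gamma_1+2K\zeta_*F'$ takes every value below $\Gamma_1-2F'$ as $K$ ranges over $(-1/\zeta_*,\infty)$. The relation $F(\zeta_*)=0$ turns this upper limit into a square:

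$$\Gamma_1-2F'=E\left[\big(ZG'(e)-G(e)/\sqrt{\zeta_*}\big)^2\right]>0.$$

The inequality is strict because $(Z,e)$ has a joint density. For $\gamma\ne\gamma_c$, we can therefore choose $K$ so that $Q$ has the strict sign of $\gamma-\gamma_c$ on all of $\Sigma\cap\{\rho=0\}$.

*Step 4: Proof of ii).* Let $\nu_p$ be any stationary laws of the pair chains. Both copies have law $\Pi$. By Step 1, the laws of $\xi$ are tight, their limits are carried by $\Sigma$, and $Q$ is uniformly integrable.

For tangent laws, the increment of the bounded function $\ln\Theta$ has mean zero. So (15) gives

$$2p\lambda(\nu_p)=\int Q\,d\nu_p+o(1).$$

Step 3 and Lemma 2 now prove ii).

*Step 5: The sign of $Q$ on $\Sigma$ at $\rho>0$.* Let $\gamma>\gamma_c$. Here $\omega=0$ and $Q=d_0$. The variables $z\pm\rho y/2$ have variance $\zeta_*$ and correlation $r=1-\rho^2/(2\zeta_*)$. Gaussian integration by parts and $F(\zeta_*)=0$ give

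$$\rho^2Q=E[(G(e^+)-G(e^-))^2]-2\rho^2E[G']=2E[G^2]\,(r-P(r)).$$

Expand $g(\sqrt{\zeta_*}Z+n)$ in Hermite polynomials of $Z$, given $n$. Mehler's formula gives $P(r)=\sum_jc_jr^j$, where

$$c_j\ge0,\qquad\sum_jc_j=1,\qquad\sum_jjc_j=\zeta_*h_S/h_U>1.$$

Also $c_0>0$, since $E[g(e)\mid n]\ne0$ for $n\ne0$.

Strict convexity gives a unique root $r_*\in(0,1)$, with $P(r)<r$ on $(r_*,1)$ and $P(r)>r$ on $[0,r_*)$. For $r<0$, we have $P(r)\ge c_0-(1-c_0)|r|>r$. Together with Step 3, this shows that $Q$ has the sign of $q_*-\rho^2$ throughout $\Sigma$.

*Step 6: Proof of iii).* Let

$$\Phi(W)=-\sqrt{1+(W-\ln q_*)^2}.$$

Setting $\Phi'(W)=1$ at $\rho=0$ makes $\Phi'(W)$ a bounded continuous function of $\xi$. On $\Sigma$, the product $\Phi'(W)Q$ is nonnegative and vanishes only at $\rho^2=q_*$. Since $\Phi''$ is bounded, (15) gives

$$pE[\Delta\Phi(W)]\ge\Phi'(W)Q-Cp^{-1/2}(1+\|u\|^2).$$

Fix $p$ and a trajectory with $\rho_0>0$. Since $\Phi\le0$, the time average of $\Delta\Phi$ has nonpositive upper limit. By Lemma 1(b) and the martingale strong law, so does the time average of $E[\Delta\Phi]$. By Lemma 1(a) and Step 1, the time average of $\|u\|^2$ has upper limit at most $C$.

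A.s. the empirical measures are tight and their limits are stationary (Appendix B). Each limit $\nu$ therefore satisfies

$$\int\Phi'(W)\,Q\,d\nu\le Cp^{-1/2}.$$

By the compactness argument of Step 4, $\rho^2\to q_*$ in probability along any sequence of stationary laws satisfying this inequality. For large $p$, all such laws thus give mass at most $\varepsilon$ to the closed set $\{|\rho^2-q_*|\ge\varepsilon\}$. The portmanteau theorem completes the proof. $\square$

## V. Comparison With the Conventional Algorithms

At equal $\alpha$, the Huber and LLAD nonlinearities have the same slope at zero and the same saturation level. For small errors, both reduce to the LMS algorithm with step size $\mu\alpha$. Its long-filter stability limit is $\gamma=2$.

**Theorem 4:** *i) For fixed $\alpha$ and $\gamma$ and all sufficiently large $p$, the Huber filter forgets if $\gamma<2$ and is chaotic if $\gamma>2$.*

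*ii) The LLAD threshold satisfies $2<\gamma_c<6$. It tends to $2$ as $\alpha\to0$ and to $6$ as $\alpha\to\infty$. In the latter limit, $\zeta_c\sim3/(2\alpha f(0))$.*

*Proof:* i) The moment bound in Step 1 does not use Lemma 5, and neither does (15) with $\Theta=1$. At $\rho=0$ we have $\hat S\in\{0,\gamma\}$, so

$$Q=\gamma(\gamma-2)\,E\left[y^2\,\mathbf 1\{\alpha|e|<1\}\right].$$

The expectation is a positive continuous function of $\xi$. Tightness and Lemma 2 prove the claim.

ii) We have $\gamma_c=2E[k(\alpha e)]/E[k(\alpha e)^2]$ at $\zeta_c$. This exceeds $2$ because $k(\alpha e)<1$ a.s. Both $k$ and the density of $e$ decrease strictly in $|e|$. Chebyshev's association inequality with weight $k$ therefore gives

$$\frac{E[k(\alpha e)^2]}{E[k(\alpha e)]}>\frac{\int k^2}{\int k}=\frac13.$$

As $\alpha\to\infty$, $h_S(\zeta)\to\infty$ for each fixed $\zeta$, so $\zeta_c\to0$. At $\zeta_c$ we then have $h_U\to1$, $h_G\to2f(0)$ and $h_S/\alpha\to2f(0)/3$. This gives both assertions for large $\alpha$.

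As $\alpha\to0$, put $\zeta=s/\alpha^2$ with $s>0$ fixed. Then

$$\frac{\zeta h_S}{h_U}\to\frac{sE[k(\sqrt sZ)^2]}{E[\psi(\sqrt sZ)^2]}>1,$$

by the Gaussian Poincaré inequality for the odd nonlinear function $\psi$. Hence $\alpha^2\zeta_c\to0$. So $\alpha e\to0$ in probability, and $\gamma_c\to2$. $\square$

**Remark 5.1:** We can now answer the three questions of Section I. The pole in (1) is exactly where a long Huber filter becomes chaotic. A long LLAD filter continues to forget beyond it, up to $\gamma_c$. Its limiting mean square deviation $\zeta_*$ is differentiable at both points, so steady-state error curves do not reveal the transition.

The Huber cost thus does have an anomaly that the logarithm postpones. Removing the breaking point is not enough to avoid it, however. The arctangent cost is twice continuously differentiable and is chaotic for large $\alpha$ even with one tap. What matters is how slowly the curvature decays.

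## VI. Numerical Examples

This section evaluates the formulas above. It reports no simulations.

*Scenario 1 (the experiments of [1]):* The LLAD experiments in [1, Sec. VI] use $p=5$ and $\mu\alpha\le0.12$. Then $\kappa(p+2)\le0.84$, so all these filters forget by Lemma 4. By Theorem 1, each becomes chaotic if $\alpha$ is raised far enough at the same step size.

*Scenario 2 (long LLAD filters in Gaussian noise):* Let $s=\alpha^2(\zeta_c+\sigma^2)$ and $m_j=E[(1+\sqrt s|Z|)^{-j}]$. The value $m_1$ is given in [1, App. A], and integration by parts yields

$$jm_{j+1}=\sqrt{2/(\pi s)}-(m_{j-1}-m_j)/s.$$

By (13), $\gamma_c=2m_2/m_4$ and $\alpha^2\zeta_c=(1-2m_1+m_2)/m_4$. Rounded values follow.

| $s$ | $\alpha\sigma$ | $\gamma_c$ | misadjustment $\zeta_c/\sigma^2$ |
|---|---|---|---|
| 0.5 | 0.26 | 3.33 | 6.37 |
| 2 | 0.74 | 3.94 | 2.70 |
| 50 | 5.80 | 5.24 | 0.48 |
| 5000 | 69.0 | 5.90 | 0.051 |

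In the last row, chaos begins at a misadjustment of about 5%.

## VII. Concluding Remarks

Bounded influence, convexity and small steady-state error do not ensure that a filter forgets an impulse. Near the sign algorithm, the outcome is set by the decay exponent of the curvature. The logarithm is exactly critical for one tap, and the power costs with $\beta>\beta_p$ forget for $p$ taps. For long filters, (13) and (14) give the threshold and the lasting discrepancy.

We have not settled the boundary cases $\beta=\beta_p$ with $p\ge2$, $\kappa=\kappa_p$ and $\gamma=\gamma_c$. Nor have we shown that the one-tap LLAD filter forgets for every pair $(\mu,\alpha)$. Colored and tapped-delay-line inputs also remain open.

## Appendix A: Proof of Lemma 1

We use three results from [19, Thms. 11.3.4, 17.1.7, 14.3.7].

- An irreducible chain is positive Harris recurrent if some finite $V\ge0$ has drift at most $-1$ outside a small set, on which $V$ and its drift are bounded.
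- Such a chain has a unique stationary law $\Pi$. It obeys the law of large numbers for $\Pi$-integrable functions from every initial point.
- (Comparison theorem.) If $E[\Delta V]\le C-U$ with finite $U,V\ge0$, then $\int U\,d\Pi\le C$.

(a) With $\zeta=\|u\|^2$, we have $E[\Delta\zeta]\le-2\mu A(\zeta)+\mu^2p$. Conditioning on $(\sigma,e)$ gives

$$A(\zeta)=E\left[\frac{\zeta}{\zeta+\sigma^2}\,e\,g(e)\right],$$

which is positive for $\zeta>0$ and nondecreasing in $\alpha$. Also $A(\zeta)/\sqrt\zeta$ is nondecreasing in $\zeta$, because $g$ is nondecreasing. So the drift is below $-1$ outside a ball.

Restrict $n$ to a compact interval of positive numbers near which $g$ is $C^1$. The map $x\mapsto xg(x^Tu+n)$ has derivative $g(n)I$ at $x=0$. By the inverse function theorem, the transition law from $u$ dominates a multiple of Lebesgue measure on a ball around $u$, uniformly for bounded $u$. Chaining these balls shows that the chain is Lebesgue irreducible and that compact sets are small.

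The quoted results give $\Pi$, the law of large numbers and (6). Uniqueness implies rotation invariance. The uniform statements follow from (6), with $A$ replaced by its value at $\alpha=1$.

(b) Always $N\le1+C\|x\|^2$. For $p\ge2$, we also have $N\ge\sin\phi$, and $\ln\sin\phi$ is square integrable.

For $p=1$, $N=|1-Y|$ with $Y=\mu x^2S$. The pair $(x,e^-)$ has density at most $f(0)e^{-x^2/2}$. For fixed $e^-$, monotonicity of $g$ shows that $Y/|x|$ is nondecreasing in $|x|$ on each half-line. So for $\delta\le1/2$, the set $\{x:|1-Y|\le\delta\}$ has measure at most $6\delta$ with respect to $dx/|x|$.

Every chord of $g$ starting at $e^-$ has slope at most $C/(1+|e^-|)$. Hence $x^2\ge c|e^-|$ on that set, and, uniformly in the state,

$$\Pr(N\le\delta)\le6\delta f(0)\int_{\mathbb R}\ \sup_{x^2\ge c|t|}|x|e^{-x^2/2}\,dt\le C\delta.$$

Thus, for every $p$, $N>0$ a.s. and $\ln N$ is bounded in $L^2$. Along a convergent sequence of states, $S$ and $\bar g$ converge a.s., since $g'$ has at most two discontinuities. This gives the Feller property and the continuity of $\ell$.

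(c) Put $t=s\|x\|^2$ and use $|L(t,\phi)|\le|\ln|1-t||$. For $t\notin[1/2,3/2]$, this is at most $C\ln(1+t)\le C(1+\|x\|^2)\ln(1+s)$. On $[1/2,3/2]$, the logarithmic singularity is square integrable. There the density of $t$, weighted by $1+\|x\|$, is at most $C\min(1,s^2)$. $\square$

## Appendix B: Proof of Lemma 2

By the law of large numbers for each copy, the empirical measures of the pair chain are a.s. tight. Their limits are a.s. stationary, by the Feller property and the martingale strong law applied to countably many test functions. The stationary laws form a compact set, since under each of them both copies have law $\Pi$. By Lemma 1(b),

$$\frac1T\sum_{t<T}\big(\ln N_t-\ell(u_t,v_t,\rho_t)\big)\to0\quad\text{a.s.}\tag{16}$$

*Positive exponents:* By compactness, there is an $\varepsilon>0$ such that $\int\ell\,d\nu>0$ for every stationary law carried by $\{\rho\le\varepsilon\}$. Let $\rho_0>0$. On the event $\limsup\rho_t\le\varepsilon$, all empirical limits are of this kind. Then (16) makes $\rho_t$ grow exponentially, so the event has probability zero.

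*Negative exponents:* Let $T_m$ be the random map that advances one deviation by $m$ steps. Applying (16) at $\rho=0$ to each coordinate direction gives

$$\limsup_m\frac1m\ln\|\nabla T_m(u)\|<0\quad\text{a.s., for every }u.$$

Let $u_0\sim\Pi$. By Kingman's subadditive ergodic theorem, $E[\ln\|\nabla T_m(u_0)\|]<0$ for some $m$.

Let $C_\delta$ be the Lipschitz constant of $T_m$ on the ball of radius $\delta$ around $u_0$. It is at most $\prod_{t<m}(1+C\|x_t\|^2)$, and it decreases a.s. to $\|\nabla T_m(u_0)\|$ as $\delta\downarrow0$. Hence $E[\ln C_\delta]<0$ for some $\delta$.

The corresponding constants of successive $m$-step blocks form a stationary sequence. By Birkhoff's theorem, their partial products decay exponentially with positive probability. On this event the products have a finite bound $C^*\ge1$. By induction over the blocks, the image of the ball of radius $\delta/C^*$ around $u_0$ then shrinks exponentially. Growth inside the blocks is subexponential by the Borel–Cantelli lemma. There are countably many rational balls, so some deterministic ball $\mathcal B$ shrinks exponentially with positive probability.

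Take a compact set $\mathcal K$ with $\Pi(\mathcal K)>1/2$, and let $u^\circ$ be the center of $\mathcal B$. Let $x$ cycle through the coordinate vectors multiplied by $\eta>0$, where $\mu\eta^2\sup g'\le1$, and take $n=-x^Tu^\circ$. Each coordinate of $u-u^\circ$ then follows the monotone map $t\mapsto t-\mu\eta g(\eta t)$, whose iterates tend to zero uniformly on compact sets. Finitely many such steps map $\mathcal K$ into the interior of $\mathcal B$. By continuity and positivity of the data density, random data do the same with positive probability.

The probability of exponential merging is therefore bounded below on $\mathcal K\times\mathcal K$. Since $\Pi(\mathcal K)>1/2$, the pair visits this set infinitely often a.s. By the Markov property and Lévy's zero–one law, exponential merging has probability one. $\square$

## Appendix C: Proof of Lemma 5

By rescaling, take $\alpha=1$. For $j=1,2$, put

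$$V_j(s)=E[k(\sqrt sZ)^j],\qquad B(s)=E[\psi(\sqrt sZ)^2].$$

We first establish three facts.

*1) $V_j'/V_j$ is nondecreasing.* The function $k^j$ is a positive mixture of the functions $e^{-t|z|}$, and hence of the functions $e^{-tz^2}$. So $V_j$ is a mixture of the log-convex functions $(1+2ts)^{-1/2}$ and is log-convex.

*2) $B'/B$ is nonincreasing.* The derivative of $\psi(z)^2$ with respect to $z^2$ is $k(z)\psi(z)/z$, which is positive and decreasing for $z>0$. So $B$ is increasing and concave.

*3) $1/s+V_j'/V_j>B'/B$.* By Gaussian integration by parts, $sV_j/B$ is the mean of

$$R_j(z)=\frac{z\int_0^zk^j}{\psi(z)^2}$$

under the probability density proportional to $\psi(z)^2e^{-z^2/(2s)}$ on $z>0$. Its derivative in $s$ is ${\rm Cov}(R_j,z^2)/(2s^2)$. It suffices to show that $R_j$ is strictly increasing.

For $R_1=z/\psi$, this follows from the strict concavity of $\psi$. For $j=2$,

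$$R_2(z)=\frac{\int_0^1k(zt)^2dt}{\big(\int_0^1k(zt)\,dt\big)^2},\qquad\frac{zR_2'}{R_2}=2\big(\langle\epsilon\rangle_2-\langle\epsilon\rangle_1\big).$$

Here $\epsilon(t)=-azt/(1+zt)$, and $\langle\cdot\rangle_j$ is the average over $[0,1]$ with weight $k(zt)^j$. The difference is positive, because $\epsilon(t)$ and $k(zt)$ both decrease strictly in $t$.

Combining the three facts, for all $s,s'\ge\zeta$,

$$\frac1\zeta+\frac{V_j'(s)}{V_j(s)}\ge\frac1\zeta+\frac{V_j'(\zeta)}{V_j(\zeta)}>\frac{B'(\zeta)}{B(\zeta)}\ge\frac{B'(s')}{B(s')}.$$

Now $h_G$, $h_S$ and $h_U$ are the averages over $\sigma$ of $V_1$, $V_2$ and $B$ at $\zeta+\sigma^2$. The logarithmic derivatives of $\zeta h_G$ and $\zeta h_S$ are thus weighted averages of the leftmost expression. That of $h_U$ is a weighted average of the rightmost one. This proves that both ratios have positive derivatives.

The ratios vanish at zero because $h_U(0)>0$. They diverge because $h_U\le1$ and $h_G,h_S\ge c/\sqrt\zeta$ for large $\zeta$. $\square$

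## References

[1] M. O. Sayin, N. D. Vanli, and S. S. Kozat, "A novel family of adaptive filtering algorithms based on the logarithmic cost," *IEEE Trans. Signal Process.*, vol. 62, 2014; arXiv:1311.6809.

[2] P. Petrus, "Robust Huber adaptive filter," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[3] R. C. Fair, "On the robust estimation of econometric models," *Ann. Econ. Social Meas.*, vol. 3, 1974.

[4] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[5] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[6] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," *NeurIPS*, 2020.

[7] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

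[8] Y. Lee, J. Zummo, and W. B. Wu, "A nonlinear time-series theory for constant-step SGD with momentum," arXiv:2610.16034, 2026.

[9] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, "The heavy-tail phenomenon in SGD," *ICML*, 2021.

[10] D. Chemnitz and M. Engel, "Characterizing dynamical stability of stochastic gradient descent in overparameterized learning," *J. Mach. Learn. Res.*, vol. 26, 2025.

[11] L. Kong and M. Tao, "Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function," *NeurIPS*, 2020.

[12] L. Herrmann, M. Granz, and T. Landgraf, "Chaotic dynamics are intrinsic to neural network training with SGD," *NeurIPS*, 2022.

[13] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

[14] P. H. Baxendale, "Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms," in *Spatial Stochastic Processes*, Birkhäuser, 1991.

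[15] F. Flandoli, B. Gess, and M. Scheutzow, "Synchronization by noise," *Probab. Theory Relat. Fields*, vol. 168, 2017.

[16] D. Saad and S. A. Solla, "On-line learning in soft committee machines," *Phys. Rev. E*, vol. 52, 1995.

[17] L. Molgedey, J. Schuchhardt, and H. G. Schuster, "Suppressing chaos in neural networks by noise," *Phys. Rev. Lett.*, vol. 69, 1992.

[18] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, "Exponential expressivity in deep neural networks through transient chaos," *NeurIPS*, 2016.

[19] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge Univ. Press, 2009.
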